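# On the Price of Dropping Convexity when Learning Read-once DNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bronstein, Brutzkus and Globerson proved that a minimum norm network fitting the truth table of a read-once DNF has its neurons aligned with the terms. Their network is convex and its output bias is frozen, which makes it a disjunction of its neurons by construction. We ask whether the formula still appears in an ordinary two-layer ReLU network with weight decay, where output weights have either sign and biases are free. For two terms it never does: a network shaped like a Steiner tree is cheaper. In contrast, we prove that once the number of terms and their sizes exceed absolute constants, and the sizes are not too unequal, every minimum norm network is exactly the formula. We then determine what the convex architecture contributes. For a family of Tribes formulas on $D$ variables, exact recovery takes $\tilde\Theta(D^3)$ uniform examples with the ordinary network and $\tilde\Theta(D^2)$ with the convex one.

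## 1 INTRODUCTION

A network trained on a logical rule may or may not display that rule in its weights. Bronstein et al. [2022] found a setting where it provably does. They fix the output weights of a two-layer ReLU network to $1$ and its output bias to $-1$, and fit the truth table of a read-once DNF. Every nonzero neuron of a minimum norm solution then computes one term.

This architecture supplies much of the logic. A negative example must silence every neuron, so neurons cannot cancel each other. An ordinary network has no such restriction, and cancellation can be very profitable. For parity, averaging many unrelated directions beats the natural one-directional network by a polynomial factor in norm [Ardeshir et al., 2023]. Moreover, in the experiments of Bronstein et al. the ordinary network generalizes worse than the convex one. This suggests the following question.

*Is the formula selected by norm minimization, or by the convex architecture? If the architecture is unnecessary, what does it buy?*

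We give three results.

1. With two terms, the ordinary network never recovers the formula. Releasing the output bias is already enough to destroy recovery (Section 4).
2. With sufficiently many sufficiently long terms of comparable size, it recovers the formula exactly, at every width that can hold the terms (Section 5). Recovery is thus a collective effect of the terms.
3. For a family of Tribes formulas, polynomially many random examples give exact recovery in both architectures. We find both sample complexities up to logarithmic factors, and they differ by a factor of the dimension (Section 6).

The main tool is a sharp inequality which says that no ReLU neuron gains from working on several terms at once.

## 2 RELATED WORK

The closest result is Theorem 6.1 of Bronstein et al. [2022]. It assumes the convex architecture, a frozen output bias and the full truth table. Our upper bound for ordinary networks in Section 6 uses none of these. We work with the usual weight decay norm [Neyshabur et al., 2015, Savarese et al., 2019], which unlike theirs does not penalize biases.

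Minimizers of this norm are well understood in one dimension [Savarese et al., 2019, Drabik et al., 2026]. In higher dimension, Akiyama and Suzuki [2021] and Wang et al. [2022] recover planted neurons in regression. Like them, we use a dual certificate. In regression the learner sees the real-valued output of the planted network, and the certificate may have any signs. We see one bit per example, and this bit dictates the sign of the certificate. Morwani et al. [2024] characterize maximum margin features for algebraic tasks with polynomial activations.

Ardeshir et al. [2023] determine the minimum norm for parity up to constants. Bubeck et al. [2020] fit arbitrary labels approximately with small total weight, and our cubic lower bound adapts their Hermite polynomial method. Networks that spread conjunctions over shared neurons were constructed by Hänni et al. [2024] and observed by Adler et al. [2025]. For the formulas of Section 5, such sharing strictly increases the norm.

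## 3 PROBLEM FORMULATION

**Read-once DNFs:** Let $\mathcal X=\{\pm1\}^D$. Let $A_1,\dots,A_K\subseteq[D]$ be disjoint *blocks* of sizes $k_n\ge2$. Term $n$ is satisfied if $x_j=1$ for all $j\in A_n$. We set $f^*(x)=1$ if some term is satisfied, and $f^*(x)=-1$ otherwise. Negated literals reduce to this case by flipping coordinates. A training set $S\subseteq\mathcal X$ is labeled by $f^*$. The affine function
$$u_n(x)=\sum_{j\in A_n}x_j-k_n+2$$
equals $2$ if term $n$ is satisfied, and is a nonpositive even integer otherwise.

**Neural Architecture:** With $\sigma(z)=\max\{z,0\}$, a network of any finite width and its norm are
$$N(x)=\sum_i v_i\,\sigma(w_i\cdot x+b_i)+c,\qquad R=\sum_i|v_i|\,\|w_i\|_2 .$$
The norm $R$ is the minimum of $\frac12\sum_i(v_i^2+\|w_i\|^2)$ over rescalings of the neurons. A network is *perfect* if $f^*(x)N(x)\ge1$ on $S$.

**Norm Minimization:** The *standard problem* minimizes $R$ over perfect networks. The *convex problem* adds the constraints $v_i\ge0$ and $c=-1$. Following Bronstein et al., "convex" describes $N$ as a function of $x$.

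**Definition 3.1.** *A network is a* recovery solution *if $N=\sum_n\sigma(u_n)-1$, and every neuron with $v_iw_i\ne0$ has $v_i>0$ and a preactivation that is a positive multiple of some $u_n$. A problem* recovers $f^*$ *if its minimizers are exactly the recovery solutions that it allows.*

Every recovery solution is perfect and has norm $R^*=\sum_n\sqrt{k_n}$. One of them has width $K$, so our recovery results also hold at any fixed width of at least $K$.

**Notation:** For an affine function $u(x)=w\cdot x+b$, we always write $w$ for its weight vector, and set $a_j=|w_j|$ and $\|u\|^2=\|w\|^2+b^2$. For a signed measure $\psi$ on $\mathcal X$, we write $\psi[F]=\sum_x\psi(x)F(x)$.

## 4 TWO TERMS ARE NOT RECOVERED

On the truth table, the convex problem recovers every read-once DNF (see Appendix A.1). The standard problem does not.

**Proposition 4.1.** *If $K=2$, there is a perfect network with three neurons, all with output weight $1$, whose norm is $(k_1+k_2+\sqrt{3k_1k_2})^{1/2}<R^*$.*

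*Proof.* The weight vectors $t_1,t_2$ of $u_1,u_2$ form a right triangle with the origin. Its Fermat point is interior, so it equals $\beta_1t_1+\beta_2t_2$ with $0<\beta_i<1$. Put $u=\beta_1u_1+\beta_2u_2$ and
$$N=u+\sigma(u_1-u)+\sigma(u_2-u)-1=\max\{u,\ u_1,\ u_2,\ u_1+u_2-u\}-1 .$$
All four entries are nonnegative combinations of $u_1,u_2$, so $N\le-1$ on negative points. On positive points $N\ge1$. On $\mathcal X$ we have $u=\sigma(u+B)-B$ for large $B$. The norm is therefore the sum of the distances from the Fermat point to the three vertices, which is the stated value. □

## 5 MANY TERMS ARE RECOVERED

One might expect more terms to offer more opportunities for sharing. Our main result shows the opposite.

**Theorem 5.1.** *There are absolute constants $K_0,k_0$ such that the following holds. Assume that $S=\mathcal X$, $K\ge K_0$ and $k_{\max}\le K^{1/3}k_{\min}$. If $k_{\min}\ge k_0$, then the standard problem recovers $f^*$. For any $k_{\min}\ge2$, its optimal value is within an absolute constant factor of $R^*$.*

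We outline the proof, which is given in Appendices A and B. We need a signed measure $\psi$ that has the signs of the labels, has total variation $R^*$, and satisfies $|\psi[\sigma(u)]|\le\|w\|$ for every neuron.

The natural candidate takes a first difference across the boundary of each term. It fails by a factor $\sqrt K$, because one linear neuron collects all $K$ differences. We therefore take second differences. A neuron collects a second difference only if its kink passes nearby. Randomizing the other blocks makes this unlikely as soon as the neuron has weight on them.

Second differences, however, put positive mass on negative points. We cancel this mass against the negative mass of other terms, using inputs that narrowly miss about $\log K$ terms at once. This is the step that requires many terms.

## 6 THE SAMPLE COST OF DROPPING CONVEXITY

Fix an integer $\kappa\ge8$. Consider the Tribes formula with $K=\kappa2^k$ terms of size $k$ on $D=kK$ variables. As $k\to\infty$ we have $k\sim\log_2D$, and a uniform input is negative with probability tending to $e^{-\kappa}$. Let $S$ consist of $m$ independent uniform points.

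**Theorem 6.1.** *Each of the following holds with probability $1-o(1)$ as $k\to\infty$.*

1. *If $m\ge k^{40}D^3$, the standard problem recovers $f^*$. If $m\le k^{-40}D^3$, its optimal value is $o(R^*)$.*
2. *If $m\ge k^{40}D^2$, the convex problem recovers $f^*$. If $m\le k^{-40}D^2$, its optimal value is $o(R^*)$.*

Recovery here is exact, with no rounding, although the labels are binary and almost all of the cube is unseen. Between the two thresholds the convex problem returns the formula, while the standard problem finds a much cheaper fit to the same data.

The exponents arise as follows, ignoring logarithms. The certificate has mass about $D$, and a neuron has about $D$ parameters. Sampling the certificate thus causes an error of about $D\sqrt{D/m}$. In the convex problem, only neurons that are silent on the negative examples matter. These see only a bounded amount of the mass, and the error drops to $D/\sqrt m$. Below the thresholds, memorization is cheaper than the formula. The proof is in Appendices C and D.

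## 7 CONCLUSIONS

For large read-once DNFs, norm minimization selects the formula without help from the architecture. For the Tribes formulas above, the sign constraint and the frozen bias together save a factor of about $D$ in examples. This agrees in direction with the experiments of Bronstein et al.

The results have three limitations. (1) They concern global minimizers and do not analyze gradient methods. (2) The constants $k_0,K_0$ are large, and exact recovery for short terms remains open. (3) The assumption $\kappa\ge8$ excludes balanced Tribes.

## A CERTIFICATES AND THE MAIN INEQUALITY

The letter $C$ denotes a constant that may change from line to line. It is absolute in Appendices A and B.

### A.1 A SUFFICIENT CONDITION FOR RECOVERY

Call a signed measure $\psi$ supported on $S$ *balanced* if:

- it is nonpositive on negative points, with total mass $-R^*/2$ there;
- it is nonnegative on the points satisfying only term $n$, with total mass $\sqrt{k_n}/2$ there, for each $n$;
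- it vanishes elsewhere.

Then $\psi[1]=0$ and $\psi[\sigma(u_n)]=\sqrt{k_n}$. Call $u$ *unaligned* if it is nonconstant and is not a positive multiple of any $u_n$.

**Lemma A.1.** *Let $\psi$ be balanced. If $|\psi[\sigma(u)]|<\|w\|$ for all unaligned $u$, the standard problem recovers $f^*$. If this holds for all unaligned $u$ that are nonpositive on the negative points of $S$, the convex problem recovers $f^*$.*

*Proof.* In a perfect convex network, each neuron with $v_i>0$ has nonpositive preactivation on the negative points of $S$. Hence in either case a perfect network satisfies
$$R^*=\sum_x|\psi(x)|\le\psi[N]=\sum_iv_i\,\psi[\sigma(w_i\cdot x+b_i)]\le R .$$
Suppose $R=R^*$. Equality on the right forces each neuron with $v_iw_i\neq0$ to be aligned and to have $v_i>0$. So $N=\sum_n\lambda_n\sigma(u_n)+c'$. Equality on the left gives $N=f^*$ on the support of $\psi$. Therefore $c'=-1$ and all $\lambda_n=1$. □

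As an example, we verify the first sentence of Section 4 using the special samples of Bronstein et al. Let $x^{(n)}$ equal $1$ exactly on $A_n$. Give it mass $\sqrt{k_n}/2$, and place the negative mass on any negative point. Let $u\le0$ on all negative points. The midpoint of two special samples is also the midpoint of two negative points, so $u$ is positive on at most one special sample. If $u(x^{(n)})=2\lambda>0$, flipping one coordinate shows that $w_j\ge\lambda$ on $A_n$. Thus $\psi[\sigma(u)]=\lambda\sqrt{k_n}\le\|w\|$, with equality only for $u=\lambda u_n$.

### A.2 ANTI-CONCENTRATION

Let $U_n$ be the uniform distribution on the assignments to $A_n$ that falsify term $n$.

**Lemma A.2.** *There is an absolute $c_0\in(0,1]$ with the following property. Draw some of the blocks independently from their distributions $U_n$. Let $a>0$, and set $Z=\sum_jw_jx_j$ and $\Lambda=\sum_j\min\{w_j^2/a^2,1\}$, with both sums over those blocks. Then for all $b\in\mathbb R$,*
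$$\mathbb E\,\sigma\Big(1-\frac{|Z-b|}{2a}\Big)\le\varphi(\Lambda):=\frac1{1+c_0\sqrt\Lambda}.$$

*Proof.* We may take $a=1$ and $\Lambda>0$. Denote the expectation by $T$. It suffices to prove
$$T\le C/\sqrt\Lambda\qquad\text{and}\qquad T\le1-\min\{1,\sqrt\Lambda\}/C .\tag{1}$$
Indeed, for small $c_0$ the first bound gives the claim when $\sqrt\Lambda\ge2C$, and the second gives it otherwise.

First suppose that the $x_j$ are independent uniform signs. By the Kolmogorov–Rogozin inequality [Rogozin, 1961], $Z$ lies in any given interval of length $4$ with probability at most $C/\sqrt\Lambda$. This is the first bound. By the symmetry of $Z$,
$$2(1-T)=\mathbb E\big[\min\{1,|Z-b|/2\}+\min\{1,|Z+b|/2\}\big]\ge\mathbb E\min\{1,|Z|\}.$$
The Paley–Zygmund inequality gives $|Z|\ge\sqrt\Lambda/2$ with probability at least $3/16$. The second bound follows.

For the distributions $U_n$, call the $\lfloor k_n/2\rfloor$ coordinates of smallest $|w_j|$ in a block *light*, and the others *heavy*. Call a block *good* if some light coordinate is $-1$. Blocks fail to be good independently, with probabilities $p_n\le2^{-\lfloor k_n/2\rfloor}$. Condition on all light coordinates and on all blocks that are not good. The remaining coordinates are then independent uniform signs.

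Let $\Lambda_n\le k_n$ be the contribution to $\Lambda$ of the heavy coordinates of block $n$. Let $\Lambda'$ be the sum of $\Lambda_n$ over good blocks. Then
$$\Lambda'\le\Lambda,\qquad \mathbb E\Lambda'\ge\Lambda/4,\qquad \operatorname{Var}\Lambda'\le\sum_np_n\Lambda_n^2\le2\Lambda .$$
Hence $\Pr(\Lambda'<\Lambda/8)\le\min\{7/8,\,128/\Lambda\}$. Applying the uniform case conditionally gives (1) with a larger $C$. □

### A.3 A NEURON CANNOT PROFIT FROM SEVERAL TERMS

Assume from here on that the blocks cover $[D]$. Let $P_n^i$ be uniform on the assignments to $A_n$ with exactly $i$ entries equal to $-1$. Define
$$\nabla_n=P_n^0-P_n^1,\qquad\Delta_n=P_n^0-2P_n^1+P_n^2 .$$
A *probe at $n$* is a product measure with factor $\nabla_n$ or $\Delta_n$ on block $n$ and a probability measure on every other block. Block $n'\ne n$ is *free* in the probe if the factor on block $n$ is $\Delta_n$ and the factor on block $n'$ is $U_{n'}$.

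Set $\epsilon=\frac1{12}\sqrt{k_{\min}/D}$. Call $\psi=\sum_n\psi_n$ *admissible* if each $\psi_n$ is $\sqrt{k_n}/2$ times the mean of a random probe at $n$, in which each other block is free with probability at least $1-\epsilon$. Define the *gap*
$$\gamma(u)=\|w\|-|\psi[\sigma(u)]| .$$

**Lemma A.3.** *Let $k_{\min}\ge k_0:=64/c_0^2$ and let $\psi$ be admissible. Given $u$, let block $n^*$ contain a largest $a_j$, and let $W$ be the norm of $w$ outside this block. Then*
$$\gamma(u)\ge\frac{W}{C\sqrt{k_{n^*}}}\qquad\text{and}\qquad\sum_{n\ne n^*}|\psi_n[\sigma(u)]|\le W .$$

*Proof.* Coordinates with $a_j=0$ contribute nothing and are omitted from the sums below.

**Step 1: one probe.** For distinct $j,j'\in A_n$, let $\zeta_{jj'}$ be the value of $u$ when $x_j=x_{j'}=0$ and the rest of block $n$ equals $1$. It is a function of the other blocks. Averaging over a uniform pair and checking the linear pieces gives
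$$\Delta_n[\sigma(u)]=\mathbb E_{j,j'}\sum_{s,s'=\pm1}ss'\,\sigma(\zeta_{jj'}+sw_j+s'w_{j'})=2\,\mathbb E_{j,j'}\operatorname{sgn}(w_jw_{j'})\,h_{jj'},\tag{2}$$
where
$$h_{jj'}=\min\big\{a_j,\ a_{j'},\ \tfrac12\sigma(a_j+a_{j'}-|\zeta_{jj'}|)\big\}.$$
We have $2h_{jj'}\le\sigma(a_j-|\zeta_{jj'}|/2)+\sigma(a_{j'}-|\zeta_{jj'}|/2)$. By Lemma A.2, a probe $\pi$ with factor $\Delta_n$ therefore satisfies
$$\frac{\sqrt{k_n}}2\,|\pi[\sigma(u)]|\le\frac1{\sqrt{k_n}}\sum_{j\in A_n}a_j\,\varphi(\Lambda_j),$$
where $\Lambda_j$ sums $\min\{a_i^2/a_j^2,1\}$ over the coordinates $i$ of free blocks. The same bound holds for a factor $\nabla_n$, with $\Lambda_j=0$, because $\sigma$ is $1$-Lipschitz.

**Step 2: averaging.** For $j\in A_n$ let $\tau_j^2=\sum_{i\notin A_n}\min\{a_i^2/a_j^2,1\}$. Then $0\le\Lambda_j\le\tau_j^2$ and $\mathbb E\Lambda_j\ge(1-\epsilon)\tau_j^2$. Since $\varphi$ is convex and decreasing, $\mathbb E\varphi(\Lambda_j)\le\epsilon+(1-\epsilon)\varphi(\tau_j^2)$. Thus
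$$|\psi_n[\sigma(u)]|\le\sum_{j\in A_n}B_j,\qquad B_j=\frac{a_j}{\sqrt{k_n}}\cdot\frac{1+\epsilon c_0\tau_j}{1+c_0\tau_j}.$$

**Step 3: dividing the norm among the coordinates.** Let
$$\Sigma(t)=\sum_i\min\{a_i,t\}^2,\qquad\ell_j=\int_0^{a_j}\frac{t\,dt}{\sqrt{\Sigma(t)}} .$$
Integrating the derivative of $\sqrt\Sigma$ gives $\sum_j\ell_j=\|w\|$. For $j\in A_n$ and $t\le a_j$ we have $\Sigma(t)\le k_nt^2+a_j^2\tau_j^2$. Hence
$$\ell_j\ge\frac{a_j}{\sqrt{k_n+\tau_j^2}+\tau_j}\ge\frac{a_j}{\sqrt{k_n}+2\tau_j}.$$
Since $\tau_j\le\sqrt D$, the choice of $\epsilon$ gives $\epsilon(1+2\tau_j/\sqrt{k_n})\le1/4$. Consequently
$$\frac{B_j}{\ell_j}\le\frac{1+2\tau_j/\sqrt{k_n}+c_0\tau_j/4}{1+c_0\tau_j}\le\frac{1+c_0\tau_j/2}{1+c_0\tau_j}.\tag{3}$$
Only the last inequality uses $k_n\ge k_0$.

**Step 4: the gap.** By (3), $B_j\le\ell_j$ for all $j$. For $j\notin A_{n^*}$ we have $\tau_j\ge1$, so $B_j\le(1-c_0/4)\ell_j$. It remains to show that
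$$W/\sqrt{k_{n^*}+1}\le\sum_{j\notin A_{n^*}}\ell_j\le W .$$
Let $\Sigma_{\rm out}$ be the part of $\Sigma$ coming from outside block $n^*$. For $t\le\max_{j\notin A_{n^*}}a_j$ we have $\Sigma_{\rm out}(t)\ge t^2$, and so $\Sigma_{\rm out}\le\Sigma\le(k_{n^*}+1)\Sigma_{\rm out}$. Integrating the derivative of $\sqrt{\Sigma_{\rm out}}$ gives both bounds. □

### A.4 NEURONS ON A SINGLE BLOCK

A *base function* $u_0$ is a constant or a function $\lambda u_n$ with $\lambda\in\mathbb R$. We set $\lambda_-=\sigma(-\lambda)$ in the second case, and $\lambda_-=0$ for constants.

**Lemma A.4.** *Let $u$ depend only on block $n$, of size $k\ge3$. Let $0<p\le1/2$ and*
$$g=\|w\|-\tfrac{\sqrt k}2\,\big|((1-p)\Delta_n+p\nabla_n)[\sigma(u)]\big| .$$
*Then some base function $u_0$ satisfies $\|u-u_0\|+p\lambda_-\le Ck^{7/2}g$.*

*Proof.* Let $g_\Delta$ and $g_\nabla$ be the same expression with $p=0$ and $p=1$. Both are nonnegative because $\|w\|\ge\sqrt k\,\mathbb E_ja_j$. Also $g\ge(1-p)g_\Delta+pg_\nabla$.

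Let $s\in\{\pm1\}$ be the sign of $\Delta_n[\sigma(u)]$. By (2),
$$g_\Delta\ge\sqrt k\;\mathbb E_{j,j'}\Big[\tfrac12(a_j+a_{j'})-s\operatorname{sgn}(w_jw_{j'})h_{jj'}\Big].$$
Each bracket is nonnegative, so each is at most $\rho:=k^{3/2}g_\Delta$. In particular $|a_j-a_{j'}|\le2\rho$.

If some $a_j\le\rho$, then $\|w\|\le3\rho\sqrt k$, and we take $u_0=b$. Otherwise $s\operatorname{sgn}(w_jw_{j'})h_{jj'}>0$ for every pair. As $k\ge3$, all the $w_j$ then have the same sign. The definition of $h_{jj'}$ also gives $|\zeta_{jj'}|\le2\rho$, where $\zeta_{jj'}=b+\sum_{i\ne j,j'}w_i$. Let $\lambda$ be any one of the $w_j$ and take $u_0=\lambda u_n$. Then $|w_i-\lambda|\le2\rho$ on $A_n$ and $|b+(k-2)\lambda|\le2k\rho$. In both cases
$$\|u-u_0\|\le4k\rho\le8k^{5/2}g .$$

If $\lambda<0$, then $\sigma(u_0)$ vanishes on the support of $\nabla_n$. So $\frac{\sqrt k}2|\nabla_n[\sigma(u)]|\le2k\|u-u_0\|$, and $g_\nabla\ge\lambda_--3k\|u-u_0\|$. This gives $p\lambda_-\le g+3k\|u-u_0\|$. □

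## B PROOF OF THEOREM 5.1

We fix the variables outside all blocks to $-1$ on the support of the certificate. Weights on these variables only shift the bias and strictly increase $\|w\|$. We may therefore assume that there are none.

**Construction.** Let $h=\lceil\log_2K\rceil$. Draw $n_0,\dots,n_h$ independently, choosing $n$ with probability $\sqrt{k_n}/R^*\le K^{-5/6}$. Independently draw $i\in\{0,\dots,h\}$ with probabilities $q_0=2^{-h}$ and $q_i=2^{i-1-h}$ for $i\ge1$. Form a probe at $n_0$ as follows.

- If $n_0,\dots,n_h$ are not distinct, put $\nabla$ on block $n_0$ and $U$ on all other blocks.
- Otherwise put $P^1$ on blocks $n_1,\dots,n_i$, put $P^2$ on blocks $n_{i+1},\dots,n_h$, and put $U$ on the unselected blocks. On block $n_0$ put $\nabla$ if $i=0$, and $\Delta$ if $i\ge1$.

Let $\psi$ be $R^*/2$ times the mean of this probe.

**The measure is admissible.** Given $n_0$, a fixed other block fails to be free with probability at most $2^{-h}+(h+1)^2K^{-5/6}$. Since $D\le K^{4/3}k_{\min}$, we have $\epsilon\ge K^{-2/3}/12$. This exceeds the failure probability for $K\ge K_0$.

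**The measure is balanced.** Positive points receive mass only from the factor $P^0_{n_0}$, and this mass is as required. The total mass is zero, so it remains to check the sign on negative points. Probes with repeated indices are nonpositive there.

Condition on distinct indices. Let $Q_i$ be the distribution in which $i$ of the $h+1$ selected blocks follow $P^1$, the other selected blocks follow $P^2$, and the rest follow $U$. The indices are exchangeable, so it does not matter which $i$ positions are used. On negative points the mean probe is
$$-q_0Q_1+\sum_{i=1}^hq_i(Q_i-2Q_{i+1})=-Q_{h+1}\le0 .$$

**The inequality is strict.** Lemma A.3 gives $\gamma(u)\ge0$. If $\gamma(u)=0$, it also shows that $u$ depends on a single block $n$. Probes at other blocks then vanish on $\sigma(u)$. The probe at $n$ has factor $\nabla_n$ with some probability $p\in(0,\epsilon]$. By Lemma A.4, $u$ is constant or a positive multiple of $u_n$. Lemma A.1 now gives recovery.

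Without the assumption $k_{\min}\ge k_0$, the first inequality in (3) still gives $B_j\le2\ell_j/c_0$. So $|\psi[\sigma(u)]|\le2\|w\|/c_0$, and every perfect network has $R\ge c_0R^*/2$. □

## C PROOF OF THEOREM 6.1: UPPER BOUNDS

From now on $k$ is large and $C$ may depend on $\kappa$. A certificate on part of the sample is a certificate on all of it. We may therefore take $m=k^{40}D^3$ in the standard case and $m=k^{40}D^2$ in the convex case. Let $p_0\ge1/C$ be the probability of a negative point. Densities are relative to the uniform distribution.

### C.1 A STABLE MEASURE WITH BOUNDED DENSITY

Here $\epsilon=1/(12\sqrt K)$. We use the admissible measure
$$\psi=\frac{\sqrt k}2\sum_n\big((1-\epsilon)\Delta_n+\epsilon\nabla_n\big)\otimes U_{-n},\qquad U_{-n}=\bigotimes_{n'\ne n}U_{n'} .$$

**Lemma C.1.** *For every $u$ there is a base function $u_0$ with $\|u-u_0\|+\epsilon\lambda_-\le k^5\gamma(u)$.*

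*Proof.* Take $n=n^*$ and $W\le C\sqrt k\,\gamma(u)$ from Lemma A.3. Obtain $\bar u$ from $u$ by deleting the weights outside block $n$. Since $U_{-n}$ has density at most $1/p_0$, we have $U_{-n}[|u-\bar u|]\le CW$. Together with the second bound of Lemma A.3, this gives
$$\|w\|-\gamma(u)\le|\psi_n[\sigma(\bar u)]|+C\sqrt k\,W .$$
So Lemma A.4 applies to $\bar u$ with $p=\epsilon$ and $g\le Ck\gamma(u)$. Finally $W+Ck^{9/2}\gamma(u)\le k^5\gamma(u)$. □

In particular, $\gamma(u)>0$ for every unaligned $u$.

Next we examine the signs of $\psi$. For a uniform negative point, the number of blocks with exactly $i\geq1$ entries $-1$ is binomial with mean $K\binom ki/(2^k-1)\ge8\binom ki$. Let $Y_i$ be this number divided by its mean. On negative points, $\psi$ has density
$$\omega=\frac{R^*}{2p_0}\big((1-\epsilon)Y_2-(2-\epsilon)Y_1\big).$$
Call a negative point *typical* if $0.51\le Y_1\le k$ and $Y_2\le1.02$. On typical points $-CkR^*\le\omega\le0$. Chernoff bounds cover the others:

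- The event that $Y_1>k$ or $Y_2>1.02$ has probability $e^{-\Omega(k^2)}$, and $|\omega|\le D^2$ everywhere.
- The remaining atypical points have $|\omega|\le D$. Their probability is at most $\exp(-8k(0.49+0.51\ln0.51))\le e^{-1.12k}\le D^{-1.6}$.

Let $\nu$ be the probability measure proportional to $-\psi$ on the typical points. Its density is at most $k^3$. Put $\mu_n=P_n^0\otimes U_{-n}$ and $\psi'=\frac{\sqrt k}2\sum_n(\mu_n-\nu)$. Then
$$\sum_x|\psi(x)-\psi'(x)|\le4D^{-0.6}.\tag{4}$$

### C.2 SAMPLING THE MEASURE

Let $m_0=m/(Kk^4)$. View the sample as the start of an infinite i.i.d. sequence. For each $n$, keep the first $m_0$ points that satisfy only term $n$. Accept each negative point with probability equal to its $\nu$-density divided by $k^3$, and keep the first $Km_0$ accepted points.

The kept points are independent, with laws $\mu_n$ and $\nu$. They arrive at rates at least $1/(CK)$ and $k^{-3}$ respectively. So with probability $1-o(1)$ they all lie in the sample. Give each kept point $x$ the mass $\beta f^*(x)$, where $\beta=\sqrt k/(2m_0)$. The resulting measure $\hat\psi$ is balanced and has mean $\psi'$. Set
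$$\eta=\beta D\le k^4D^2/m .$$

Let $\mathcal G$ consist of the functions $g=\sigma(u_0+\delta)-\sigma(u_0)$ on $\mathcal X$, where $u_0$ is a base function and $\delta$ is affine with $\|\delta\|\le1$. Note that $|g|\le|\delta|\le\sqrt{D+1}$. Let $J_+$ and $J_-$ index the kept positive and negative points, and put $V_\pm(g)=\beta\sum_{l\in J_\pm}\mathbb E|g(x_l)|$.

**Lemma C.2.** *With probability $1-o(1)$ the following hold.*

*(a) For all affine $\delta$ with $\|\delta\|\le1$, the values $|\delta(x_l)|$ that exceed $k$ sum to at most $D$ over the sample.*

*(b) For all $g\in\mathcal G$ and both signs,*
$$\beta\,\Big|\sum_{l\in J_\pm}\big(g(x_l)-\mathbb Eg(x_l)\big)\Big|\le Ck^2\big(\sqrt{\eta V_\pm(g)}+\eta\big).$$

*Proof.* (a) A fixed signed sum $Z$ of $s$ uniform points satisfies $\mathbb E\exp(\|Z\|^2/(4s))\le2^{D/2}$. There are at most $(2m)^s$ such sums. A union bound gives $\|Z\|\le C(\sqrt{sD}+s\sqrt k)$ for all of them and all $s$. Suppose that $s$ of the values $|\delta(x_l)|$ exceed $k$, with sum $T$. Then $T\le C(\sqrt{sD}+s\sqrt k)$ and $s\le T/k$. Hence $T\le CD/k\le D$.

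(b) Clip $g$ to $[-k,k]$. By (a), this changes the sum by at most $D$. The laws of the kept points have density at most $CK$, and $|\delta|>k$ has uniform probability $e^{-\Omega(k^2)}$. So clipping changes the expected sum by at most $1$.

A base function is $\lambda$ times one of the integer-valued functions $1,u_1,\dots,u_K$. Thus $g$ does not change as $|\lambda|$ grows beyond $\sqrt{D+1}$. It follows that $\mathcal G$ has a $D^{-5}$-net in the supremum norm of size $e^{CDk}$. The clipped sum has variance at most $kV_\pm/\beta$. Bernstein's inequality and a union bound show that its deviation is at most $C(\sqrt{Dk^2V_\pm/\beta}+Dk^2)$ on the net. Since $m\le D^4$, this extends to all of $\mathcal G$. Multiplying by $\beta$ gives the claim. □

In both cases $\eta\le k^{-36}$. Combining (b) with (4) gives, for all $g\in\mathcal G$,
$$\eta\max\{V_+(g),V_-(g)\}\le k^{-33}\quad\Longrightarrow\quad|(\hat\psi-\psi)[g]|\le k^{-10}.\tag{5}$$
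By Lemma A.1, it remains to prove, for the relevant $u$, that
$$|(\hat\psi-\psi)[\sigma(u)]|\le\gamma(u)/2 .\tag{6}$$
For any base function $u_0$, homogeneity gives $\sigma(u)=\sigma(u_0)+\|u-u_0\|\,g$ with $g\in\mathcal G$. The measures $\hat\psi$ and $\psi$ agree on constants and on each $\sigma(u_n)$.

### C.3 THE STANDARD PROBLEM

Here $\eta\le k^{-36}/D$. Both $\nu$ and the average of the $\mu_n$ have density at most $k^3$. Hence $V_\pm(g)\le k^3D$, and (5) applies to every $g\in\mathcal G$.

Each $u_n$ has a range of length $2k$, and the squared masses of the kept points sum to $\beta R^*\le\eta$. By Hoeffding's inequality and (4), with probability $1-o(1)$ every $n$ satisfies
$$|(\hat\psi-\psi)[u_n]|\le k^2\sqrt\eta+8kD^{-0.6}\le k^{-10}\epsilon .$$
Take $u_0$ from Lemma C.1. Using $\sigma(-u_n)=\sigma(u_n)-u_n$, we obtain
$$|(\hat\psi-\psi)[\sigma(u)]|\le k^{-10}\big(\epsilon\lambda_-+\|u-u_0\|\big)\le k^{-5}\gamma(u).$$
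This proves (6). □

### C.4 THE CONVEX PROBLEM

Let $u\le0$ on the negative sample points, and take $u_0$ from Lemma C.1. We first arrange that $u_0\le0$ on all negative points of $\mathcal X$.

If this fails, then $u_0=t$ or $u_0=-tu_n$ for some $t>0$. Since $\nu(u_n=0)\le k^42^{-k}$, with probability $1-o(1)$ each $u_n$ is at most $-2$ on at least half of the kept negative points. Thus $u_0\ge t$ on more than $D$ of these points. By Lemma C.2(a), one of them satisfies $|u-u_0|\le k\|u-u_0\|$. So $t\le k\|u-u_0\|$. As $\|u_n\|\le k$, we get $\|u\|\le2k^2\|u-u_0\|$, and we replace $u_0$ by $0$.

In all cases $u_0$ is now a nonpositive constant or a nonnegative multiple of some $u_n$, and $\|u-u_0\|\le k^8\gamma(u)$. We may assume $u\ne u_0$.

The corresponding $g$ is nonnegative on all negative points and vanishes on the sampled ones. Lemma C.2(b) gives $V_-\le Ck^2(\sqrt{\eta V_-}+\eta)$. Hence $V_-\le1$.

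Next, $\psi[\sigma(u)]\le\|w\|$, while $\psi[\sigma(u_0)]$ equals the norm of the weight vector of $u_0$. So $\psi[g]\le1$, and $\psi'[g]\le2$ by (4). The function $g$ can be negative only where $u_0>0$, which involves at most one term $n$. Since $\mu_n[|\delta|]\le\sqrt{k+1}+C$, we get
$$V_+\le\psi'[g]+V_-+\sqrt k\,\mu_n[|\delta|]\le Ck .$$
Thus (5) applies, and $|(\hat\psi-\psi)[\sigma(u)]|\le k^{-10}\|u-u_0\|\le k^{-2}\gamma(u)$. This proves (6). □

## D PROOF OF THEOREM 6.1: LOWER BOUNDS

Let $m\le D^3$. By Hoeffding's inequality, with probability $1-o(1)$ we have $|x_l\cdot x_{l'}|\le k\sqrt D$ for all $l\ne l'$. We assume this throughout. Recall that $R^*=D/\sqrt k$.

### D.1 THE CONVEX PROBLEM

**Lemma D.1.** *For each $I\subseteq[m]$ with $|I|\le D/k^4$, there is a network with positive output weights, $c=0$ and $R\le16$ that is at least $2$ on the points in $I$ and vanishes on the other sample points.*

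*Proof.* Let $w=\frac1D\sum_{l\in I}\xi_lx_l$ with independent random signs $\xi_l$. Then $\mathbb E\|w\|^2\le k^{-4}$. In each $w\cdot x_l$, the contribution of the other points exceeds $1/4$ in absolute value with probability at most $2e^{-k^2/32}$. So some choice of signs gives $\|w\|\le1$, with $|w\cdot x_l|\ge3/4$ on $I$ and $|w\cdot x_l|\le1/4$ elsewhere. Take $8\sigma(w\cdot x-\frac12)+8\sigma(-w\cdot x-\frac12)$. □

Partition the positive examples into such sets, add the networks, and set $c=-1$. The result is a perfect convex network of norm at most $C(1+k^4m/D)$. This is $o(R^*)$ when $m\le k^{-40}D^2$. □

### D.2 THE STANDARD PROBLEM

The next lemma uses the idea of Bubeck et al. [2020] of moving a random neuron along the gradient of a Hermite polynomial. Their theorem gives an approximate fit, so we include a proof for the exact fit needed here.

We use two classical facts. Gaussian hypercontractivity states that $\|Q\|_s\le(s-1)^{d/2}\|Q\|_2$ for $s\geq2$ and any polynomial $Q$ of degree $d$ in Gaussian variables [O'Donnell, 2014]. Markov's inequality for polynomials states that $\max_{[-T,T]}|Q'|\le(d^2/T)\max_{[-T,T]}|Q|$ for univariate $Q$ of degree $d$.

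**Lemma D.2.** *Any labels $y\in\{\pm1\}^m$ are interpolated by a network with $R\le Ck^{16}(1+\sqrt{m/D})$.*

*Proof.* The infimal norm of an interpolant is a seminorm on $\mathbb R^m$. It is finite by Lemma D.1. By the Hahn–Banach theorem, its value at $y$ equals $\alpha\cdot y$ for some $\alpha\in\mathbb R^m$ satisfying
$$\Big|\sum_l\alpha_lN(x_l)\Big|\le R\quad\text{for every network.}\tag{7}$$
It suffices to bound $\|\alpha\|_1$.

Let $H$ index the $\min\{m,D\}$ largest $|\alpha_l|$, and let $L$ index the rest. Split $H$ into at most $Ck^4$ sets of size at most $D/k^4$ on which $\alpha$ has constant sign. Lemma D.1 and (7) give $\sum_H|\alpha_l|\le Ck^4$. Hence $|\alpha_l|\le Ck^4/D$ on $L$.

Put $q^2=\sum_L\alpha_l^2$. By Cauchy–Schwarz, it remains to show that $q\le Ck^{16}/\sqrt D$. We may assume $q\ge k^4/\sqrt D$, so that $|\alpha_l|\le Cq/\sqrt D$ on $L$.

Let $\mathrm{He}_d$ be the monic Hermite polynomials. Draw $w\sim\mathcal N(0,I/D)$ and define
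$$P(w)=\sum_{l\in L}\alpha_l\mathrm{He}_8(w\cdot x_l),\qquad G=\operatorname{grad}P(w)=8\sum_{l\in L}\alpha_l\mathrm{He}_7(w\cdot x_l)\,x_l .$$
We have $\mathbb E\,\mathrm{He}_7(w\cdot x_l)\mathrm{He}_7(w\cdot x_{l'})=7!\,(x_l\cdot x_{l'}/D)^7$. The off-diagonal absolute row sums of this matrix are at most $CD^3(k/\sqrt D)^7=o(1)$. So for every $z$, the quantity $\mathbb E(G\cdot z)^2$ is within constant factors of $\sum_L\alpha_l^2(x_l\cdot z)^2$. In particular,
$$\mathbb E\|G\|^2\ge Dq^2/C,\qquad\mathbb E(G\cdot x_l)^2\le Ck^2Dq^2\quad(l\in L).$$

By hypercontractivity and Paley–Zygmund, $\|G\|\ge\sqrt D\,q/C$ with probability at least $1/C$. By hypercontractivity with $s=4k$, with probability $1-o(1)$ we have $|G\cdot x_l|\le Ck^{9/2}\sqrt D\,q$ for all $l\in L$. With probability $1-o(1)$ we also have $\|w\|\le2$ and $|w\cdot x_l|\le k$ for all $l$. Fix a $w$ with all these properties.

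For $|t|\le k^{-4}$ let $w_t=w+tG/\|G\|$. Then $\|w_t\|\le3$, and $|w_t\cdot x_l|\le2k$ on $L$.

Let $F$ equal $\mathrm{He}_8$ on $[-2k,2k]$, extended continuously by constants. Then $|F|\le Ck^8$, and $F'$ has total variation at most $Ck^7$. By piecewise linear interpolation, $F(w_t\cdot x)$ agrees on the sample with a network of norm at most $Ck^7$. Now (7) gives
$$|P(w_t)|\le Ck^7+Ck^8\sum_{l\in H}|\alpha_l|\le Ck^{12}.$$
The function $t\mapsto P(w_t)$ is a polynomial of degree at most $8$ with derivative $\|G\|$ at $0$. Markov's inequality gives $\|G\|\le Ck^{16}$, and hence $q\le Ck^{16}/\sqrt D$. □

For $m\le k^{-40}D^3$, the lemma gives a perfect network of norm $O(D/k^4)=o(R^*)$. This completes the proof of Theorem 6.1. □
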